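\documentclass[11pt]{article}
\usepackage[textwidth=17cm,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Rej}{Rej}
\DeclareMathOperator{\Sam}{Sam}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\newcommand{\1}{\mathbf{1}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\sym}{\mathbin{\triangle}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Pareto sampling from large data sets:\\
sharp accuracy and asymptotically optimal coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selection of exactly $n$ out of $N$ records with target inclusion
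probabilities $p_1,\ldots,p_N$. Theory is usually written for rejective or
Sampford sampling, while samples are often drawn by Pareto sampling. Let
$d=\sum_i p_i(1-p_i)$. Assuming only that $d$ exceeds an absolute constant, we
prove that the Pareto inclusion probabilities have relative error $O(d^{-2})$,
and that the total variation distances to the Sampford and rejective designs
are $O(d^{-3/2})$ and $O(d^{-1/2})$. We give the leading terms, and the three
exponents are sharp. We then use Pareto sampling to draw exact Sampford samples
for all vectors $p$ from the same random numbers. The samples attached to any
two vectors at $\ell^1$-distance $\delta$ differ on average by
$\delta+O(\min(\delta,\sqrt\delta))$ records, where $\delta$ is unavoidable.
When $(1+\delta)/d\to0$, the excess over $\delta$ is at most
$(1+o(1))\kappa(\delta)$, where $\kappa(\delta)$ is the mean absolute difference
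of two independent Poisson variables with mean $\delta/2$. When $n\to\infty$,
$n/N\to0$ and $\delta=2n/r$ for integers $r\to\infty$, $r<N$, no fixed-size
scheme with the prescribed inclusion probabilities has an asymptotically smaller
excess for its worst pair of vectors.\\[1ex]
keywords: Pareto sampling; rejective sampling; Sampford sampling; sample
coordination; targeted learning
\end{abstract}

\section{Introduction}
\label{sec:intro}

A data set may be too large for the statistical procedure that one would like
to run on it. Bertail, Chambaz and Joly~\cite{BCJ} propose to draw $n$ of its
$N$ records with unequal probabilities, and to carry out targeted learning from
these records only. Three distinct designs appear in their article. The central
limit theorem concerns rejective sampling~\cite{Hajek}. Sampford's
method~\cite{Sampford} is named as its implementation. As that method is too
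slow, the simulations use Pareto sampling~\cite{Rosen97}, which only ranks $N$
independent keys. They also draw several samples from the same data set, with
different probabilities, in a setting where reading a record is costly.

This raises two questions. What is lost when Pareto sampling replaces the other
two designs? And how many records must be replaced when the inclusion
probabilities change?

Our objective is to answer both without regularity conditions on the vector $p$
of probabilities. For the first question, we find the leading terms of the error
in the inclusion probabilities and of the two total variation distances. The
only assumption is that H\'ajek's quantity $d=\sum_ip_i(1-p_i)$ exceeds an
absolute constant.

The second question is the problem of \emph{sample coordination}. Samples $S_p$
and $S_q$ with inclusion probabilities $p$ and $q$ always satisfy
$E|S_p\sym S_q|\ge\delta\equiv\|p-q\|_1$. Pareto sampling turns out to be so
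close to Sampford sampling that it can be made exact without damaging its
coordination. We obtain samples of size exactly $n$, with exactly the prescribed
inclusion probabilities, defined for all $p$ at once, such that
\begin{equation}
\label{eq:intro}
E|S_p\sym S_q|\le\delta+(1+o(1))\,\kappa(\delta)
\quad\text{when}\quad (1+\delta)/d\to0 .
\end{equation}
Here $\kappa(\delta)\equiv E|\Pi-\Pi'|$, where $\Pi$ and $\Pi'$ are independent
Poisson variables with mean $\delta/2$. Up to an absolute factor in front of
$\kappa(\delta)$, the bound holds for all $p$ and $q$. We also prove a matching
worst-case lower bound when $n\to\infty$ and $n/N\to0$, at the distances
$\delta=2n/r$ for large integers $r<N$. In that regime, $\kappa(\delta)$ is
therefore the exact price of a fixed sample size.

Ros\'en~\cite{Rosen00} proved that the Pareto inclusion probabilities are
asymptotically correct, with error bounds of order roughly $n^{-1/2}$. The work
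closest to our first result is that of Bondesson, Traat and
Lundqvist~\cite{BTL}. They write the Pareto probability function in a form close
to Sampford's, and compare the two by a Laplace approximation and by numerical
examples (see also~\cite{Lundqvist}). They propose an adjustment of order
$d^{-2}$, so this order was anticipated. They also observe that an
acceptance-rejection filter turns a Pareto sample into a Sampford sample. We use
their formula and their filter. To our knowledge, the expansions with remainders
uniform in $p$ are new. That the Sampford and rejective designs merge as
$d\to\infty$ is classical~\cite{Hajek81,Berger}.

Sample coordination goes back to Keyfitz~\cite{Keyfitz}. Poisson sampling with
permanent random numbers attains the bound $\delta$, but its size is
random~\cite{BEJ}. For fixed sizes, order sampling with permanent random numbers
is common practice~\cite{Ohlsson,Rosen97}, and methods for rejective samples are
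proposed and assessed by simulation in~\cite{GM}. In computer science the
problem is called correlated sampling. For $n=1$ one can achieve
$E|S_p\sym S_q|\le2\delta$~\cite{KT}, and the factor 2 is
optimal~\cite{Bavarian}. For general $n$, a factor $O(\log n)$ is obtained
in~\cite{Naor} and a constant factor in~\cite{AHM}. These bounds are multiples
of $\delta$. Ours gives the optimal factor $2+O(d^{-1/2})$ for large $d$, and
the factor $1+O(\delta^{-1/2})$ for large $\delta$ whatever $d$.

\paragraph{Organization.}
Section~\ref{sec:main} defines the designs and states the three theorems.
Section~\ref{sec:examples} gives two examples, one of them the setting
of~\cite{BCJ}. The three appendices contain the proofs.

\section{Accuracy and coordination of Pareto sampling}
\label{sec:main}

Throughout, $C$ and the constants implied by $O(\cdot)$ and $\lesssim$ are
absolute. We write $\TV(P,Q)\equiv\frac12\sum_s|P(s)-Q(s)|$ and denote by $\phi$
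the standard Gaussian density.

\subsection{The three designs}

Fix integers $1\le n<N$ and let
$\Lambda\equiv\{p\in[0,1]^N:\sum_ip_i=n\}$. For $p\in\Lambda$, set
\[
w_i\equiv p_i(1-p_i),\qquad d=d(p)\equiv\sum_iw_i,\qquad\rho\equiv\max_ip_i .
\]
A \emph{sample} is a subset $s$ of $\{1,\ldots,N\}$ with $n$ elements. Define
\[
\Poi_p(s)\equiv\prod_{i\in s}p_i\prod_{i\notin s}(1-p_i),\qquad
D_p(s)\equiv\sum_{i\in s}(1-p_i)=\sum_{i\notin s}p_i=\tfrac12\|\1_s-p\|_1 .
\]

\paragraph{Rejective and Sampford sampling.}
These are the probability distributions on samples given by
\[
\Rej_p(s)\propto\Poi_p(s),\qquad\Sam_p(s)\propto\Poi_p(s)D_p(s).
\]
If $d=0$, both are the point mass at $\{i:p_i=1\}$. The inclusion probabilities
of $\Sam_p$ are exactly $p_1,\ldots,p_N$~\cite{Sampford}.

\paragraph{Pareto sampling.}
Let $U_1,\ldots,U_N$ be independent and uniform on $(0,1)$. Give unit $i$ the
key $\logit U_i-\logit p_i\in[-\infty,\infty]$. The Pareto sample $S_p^\circ$
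consists of the $n$ units with the smallest keys. We denote its law by $\Par_p$
and set $\pi_i\equiv P(i\in S_p^\circ)$. The same $U_1,\ldots,U_N$ are used for
every $p$.

\subsection{Main theorems}

For $a\in\xR^N$ and $d>0$, define the weighted mean
$\av a\equiv d^{-1}\sum_iw_ia_i$ and the weighted standard deviation
$\sd(a)\equiv\av{(a-\av a)^2}^{1/2}$. Introduce
\[
c_i\equiv\bigl(w_i+\sd(p)^2\bigr)\bigl(p_i-\av p\bigr),
\qquad\text{so that}\quad|c_i|\le2\rho^2 .
\]

\begin{theorem}[accuracy]
\label{thm:accuracy}
There is an absolute constant $d_0$ such that, for all $N$, $n$, all
$p\in\Lambda$ with $d\ge d_0$ and all $i$,
\begin{align}
\label{eq:incl}
\pi_i-p_i&=w_i\left\{\frac{c_i-\av c}{d^2}
 +O\Bigl(\frac{\rho^2}{d^{5/2}}\Bigr)\right\},\\
\label{eq:tvsam}
\TV(\Par_p,\Sam_p)&=\frac{\sd(c)}{\sqrt{2\pi}\,d^{3/2}}
 +O\Bigl(\frac{\rho^2}{d^2}\Bigr),\\
\label{eq:tvrej}
\TV(\Par_p,\Rej_p)&=\frac{\sd(p)}{\sqrt{2\pi}\,d^{1/2}}
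 +O\Bigl(\frac{\rho}{d}\Bigr).
\end{align}
\end{theorem}

Recall that $\kappa(\delta)=E|\Pi-\Pi'|$. The second and fourth moments of
$\Pi-\Pi'$ are $\delta$ and $\delta+3\delta^2$, so the triangle and H\"older
inequalities give
\begin{equation}
\label{eq:kappa}
\frac{\delta}{\sqrt{1+3\delta}}\le\kappa(\delta)\le\min(\delta,\sqrt\delta).
\end{equation}
Moreover, $\kappa$ is 1-Lipschitz, and $\kappa(\delta)\sim\sqrt{2\delta/\pi}$
as $\delta\to\infty$.

\begin{theorem}[coordination]
\label{thm:coord}
For all $N$ and $n$, there are random samples $(S_p)_{p\in\Lambda}$ on one
probability space such that each $S_p$ has law $\Sam_p$ and, for all
$p,q\in\Lambda$, with $\delta=\|p-q\|_1$ and $d=d(p)$,
\begin{equation}
\label{eq:coord}
E|S_p\sym S_q|\le\delta+\kappa(\delta)
\left\{1+C\sqrt{\frac{1+\delta}{1+\delta+d}}\right\}.
\end{equation}
If $d\ge d_0$, the Pareto samples $S_p^\circ$ and $S_q^\circ$ satisfy the same
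inequality.
\end{theorem}

\begin{theorem}[optimality]
\label{thm:lower}
Let $r\ge2$ and $b\ge1$ be integers with $(r+1)b\le N$ and $n\le rb$, and set
$\delta\equiv2n/r$. Let $(S_p)_{p\in\Lambda}$ be any random samples on one
probability space such that $S_p\subset\{i:p_i>0\}$ almost surely. There exist
$p,q\in\Lambda$, each equal to $n/(rb)$ on $rb$ units and to $0$ elsewhere,
such that $\|p-q\|_1=\delta$ and
\begin{equation}
\label{eq:lower}
E|S_p\sym S_q|\ge\delta+\frac{r-1}{r+1}\,E|H_1-H_2| .
\end{equation}
Here $H_1$ and $H_2$ count the units that fall in two given disjoint sets of
size $b$, in a simple random sample of $n$ out of $rb$ units. If $n\to\infty$,
$n/N\to0$, $r\to\infty$, $r<N$ and $b=\lfloor N/(r+1)\rfloor$, then the
right-hand side of \eqref{eq:lower} is at least
$\delta+(1-o(1))\kappa(\delta)$.
\end{theorem}

\paragraph{Comments.}
In the last statement of Theorem~\ref{thm:lower} we have $d(p)\sim n$ and
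$\delta=o(n)$. Theorem~\ref{thm:coord} thus gives \eqref{eq:intro} for every
pair of that form, and the two bounds match. The competing schemes may have any
marginal designs of size $n$, and need not even respect the positive inclusion
probabilities.

By \eqref{eq:kappa}, the right-hand side of \eqref{eq:coord} is at most
$(2+Cd^{-1/2})\delta$. Taking $r=N-1$ in Theorem~\ref{thm:lower} shows that the
factor 2 cannot be lowered. The right-hand side of \eqref{eq:coord} is also at
most $\delta+C\min(\delta,\sqrt\delta)$, with no condition on $p$ and $q$.

When $d\ge2d_0$, the sample $S_p$ of Theorem~\ref{thm:coord} is a Pareto sample
passed through the filter \eqref{eq:filter} below. The filter involves a ratio
of two one-dimensional integrals, and accepts with probability at least
$1-4/d$. For smaller $d$ we also use a generic coupling, for which we make no
computational claim.

The optimality is asymptotic and concerns the worst pair of vectors. Two given
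vectors, known in advance, may be coupled better. We do not determine the best
factor when $d$ is small, and we do not evaluate $d_0$ and $C$. Finally, $p$ and
$q$ may depend on the data, but not on the shared random numbers.

\section{Two examples}
\label{sec:examples}

\subsection{Targeted learning from a large data set}

In~\cite{BCJ}, each record $O_i$ comes with a summary $V_i$, and $n\to\infty$,
$n/N\to0$. Independent Bernoulli variables with parameters $nh(V_i)/N$ are
conditioned to sum to $n$. Multiplying all the odds by a common constant changes
neither this design nor the ranking of the Pareto keys. Let $p(h)\in\Lambda$ be
the vector obtained from $(nh(V_i)/N)_{i\le N}$ by such a multiplication. The
design of~\cite{BCJ} is then $\Rej_{p(h)}$.

\begin{corollary}
\label{cor:tmle}
Assume that $0<\inf h\le\sup h<\infty$, $n\to\infty$ and $n/N\to0$, and let
$p=p(h)$. There is a constant $C_h$ such that, for $N$ large enough and whatever
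the data,
\[
\TV(\Par_p,\Rej_p)\le C_h\frac{\sqrt n}{N},\qquad
\TV(\Par_p,\Sam_p)\le C_h\frac{\sqrt n}{N^2},\qquad
\max_i\Bigl|\frac{\pi_i}{p_i}-1\Bigr|\le\frac{C_h}{N^2}.
\]
\end{corollary}

\begin{proof}
For large $N$, the ratios of the odds are at most $2\sup h/\inf h$, hence so are
the ratios $p_i/p_j$. Since $\min_ip_i\le n/N$, it follows that
$\rho\le2(\sup h/\inf h)n/N$ and $d\ge n(1-\rho)\ge n/2$. Apply
Theorem~\ref{thm:accuracy}.
\end{proof}

The substitution made in the simulations of~\cite{BCJ} therefore changes the
coverage of any confidence interval by at most $C_h\sqrt n/N$, whatever the
learning algorithm. More generally, by \eqref{eq:tvrej}, convergence in law of a
given statistic under rejective sampling with $d\to\infty$ carries over to
Pareto sampling with the same $p$. This includes functional limit theorems such
as those of~\cite{BLR,HW,Pasquazzi}.

Suppose next that $h$ is replaced by $h'$, for instance to target a second
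parameter, and let $\delta=\|p(h)-p(h')\|_1$. Any scheme with these inclusion
probabilities brings in at least $\delta/2$ new records on average. The scheme
of Theorem~\ref{thm:coord} brings in at most $\delta/2+C\sqrt\delta$, although
$h'$ was unknown when the first sample was drawn.

\subsection{A design with two probabilities}

Let $N=2n$, with $p_i=1/4$ for half of the units and $p_i=3/4$ for the others.
Then $d=3n/8$, $\sd(p)=1/4$, $c_i=\pm1/16$ and $\av c=0$. As $n\to\infty$,
\[
|\pi_i-p_i|\sim\frac{w_i}{16\,d^2},\qquad
\TV(\Par_p,\Sam_p)\sim\frac{1}{16\sqrt{2\pi}\,d^{3/2}},\qquad
\TV(\Par_p,\Rej_p)\sim\frac{1}{4\sqrt{2\pi}\,d^{1/2}} .
\]
Thus none of the three leading exponents in Theorem~\ref{thm:accuracy} can be
improved.

\appendix

\section{Proof of Theorem~\ref{thm:accuracy}}

The constant $d_0\ge100$ is increased a finite number of times. We drop the
index $p$ when there is no ambiguity. Since $\min(p_i,1-p_i)\ge w_i$, every
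sample satisfies
\begin{equation}
\label{eq:Dlow}
D(s)\ge d/2 .
\end{equation}
We first study small perturbations of the Sampford design. We then show that the
Pareto and rejective designs are such perturbations.

\subsection{An exchange identity for the Sampford design}

In this subsection $d>0$, $S$ has law $\Sam_p$ and $\eta_i\equiv\1\{i\in S\}$.
Set
\[
\alpha_i\equiv\eta_i(1-p_i)=w_i+(1-p_i)(\eta_i-p_i),\qquad
\beta_i\equiv(1-\eta_i)p_i=w_i-p_i(\eta_i-p_i).
\]
Then $\sum_i\alpha_i=\sum_i\beta_i=D\equiv D(S)$ and
$\alpha_i-\beta_i=\eta_i-p_i$.

For $i\in s$ and $j\notin s$, let $s^{ij}$ be $s$ with $i$ removed and $j$
added. The quantity $\Sam(s)(1-p_i)p_j/D(s)$ is proportional to $w_iw_j$ times
the factors of $\Poi(s)$ indexed by the other units. It is therefore invariant
under $(s,i,j)\mapsto(s^{ij},j,i)$. Hence, for every function $f$ and every $i$,
\[
E[\alpha_if(S)]=E\sum_j\frac{\alpha_i\beta_j}{D}f(S)
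=E\sum_j\frac{\alpha_j\beta_i}{D}f(S^{ji}),\qquad
E[\beta_if(S)]=E\sum_j\frac{\alpha_j\beta_i}{D}f(S)
=E\sum_j\frac{\alpha_i\beta_j}{D}f(S^{ij}).
\]
Subtracting, we get
\begin{equation}
\label{eq:exchange}
E[(\eta_i-p_i)f(S)]
=E\Bigl[\frac{\beta_i}{D}\sum_j\alpha_j\{f(S^{ji})-f(S)\}\Bigr]
=E\Bigl[\frac{\alpha_i}{D}\sum_j\beta_j\{f(S)-f(S^{ij})\}\Bigr].
\end{equation}
With $f\equiv1$ we recover Sampford's identity $E\eta_i=p_i$. In particular
$E\alpha_i=E\beta_i=w_i$ and $ED=d$.

For $a\in\xR^N$, let $L_a\equiv\sum_ia_i(\eta_i-p_i)$. Adding a constant to all
the $a_i$ does not change $L_a$, and $D=d-L_p$.

\begin{lemma}
\label{lem:stein}
For all $a$, $EL_a^2\le2\sum_iw_ia_i^2$. If $d\ge1$, $\av a=0$ and
$\max_i|a_i|\le A$, then $E|L_a|=\sqrt{2d/\pi}\,\sd(a)+O(A)$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:exchange} by $a_i$, sum over $i$ and average the two
expressions:
\begin{equation}
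\label{eq:dirichlet}
E[L_af(S)]=E\sum_{i,j}\frac{\alpha_i\beta_j}{2D}(a_j-a_i)\{f(S^{ij})-f(S)\}.
\end{equation}
Thus $EL_a^2=E\Gamma$, where
\[
\Gamma\equiv\sum_{i,j}\frac{\alpha_i\beta_j}{2D}(a_j-a_i)^2
=\frac12\sum_i(\alpha_i+\beta_i)a_i^2
-\frac1D\Bigl(\sum_i\alpha_ia_i\Bigr)\Bigl(\sum_i\beta_ia_i\Bigr).
\]
The inequality $(a_j-a_i)^2\le2a_i^2+2a_j^2$ gives
$\Gamma\le\sum_i(\alpha_i+\beta_i)a_i^2$, hence the first claim.

For the second claim, let $\sigma^2\equiv\sum_iw_ia_i^2=d\sd(a)^2\le dA^2$. We
may assume that $\sigma>0$. By the first claim, the first term of $\Gamma$,
whose mean is $\sigma^2$, has variance at most $A^2\sigma^2$. Likewise,
$\sum_i\alpha_ia_i$ and $\sum_i\beta_ia_i$ are centered with variances at most
$2\sigma^2$. By \eqref{eq:Dlow},
\[
E|\Gamma-\sigma^2|\le A\sigma+4\sigma^2/d\le5A\sigma .
\]
We conclude by Stein's method. The equation $g'(x)-xg(x)=|x|-\sqrt{2/\pi}$ has a
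solution such that $|g'|\le1$ and $g'$ is 2-Lipschitz~\cite[Lemma~2.4]{CGS}. Let
$W\equiv L_a/\sigma$ and apply \eqref{eq:dirichlet} to $f=g(W)$. A Taylor
expansion yields
\[
\bigl|E[Wg(W)]-E[\sigma^{-2}\Gamma g'(W)]\bigr|
\le2A\sigma^{-3}E\Gamma\le4A/\sigma .
\]
Hence $\bigl|E|W|-\sqrt{2/\pi}\bigr|\le9A/\sigma$.
\end{proof}

\begin{lemma}
\label{lem:tilt}
Let $d\ge d_0$, $\av a=0$ and $\max_i|a_i|\le A\le1$. Let $Q$ be a design whose
density with respect to $\Sam_p$ is proportional to $1+L_a/D$. Then
\[
\TV(Q,\Sam_p)=\frac{\sd(a)}{\sqrt{2\pi d}}+O\Bigl(\frac Ad\Bigr),\qquad
Q(\{s:i\in s\})-p_i=w_i\Bigl\{\frac{a_i}{d}+O\Bigl(\frac{A}{d^{3/2}}\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $f\equiv L_a/D$. By \eqref{eq:Dlow} and Lemma~\ref{lem:stein},
$E|f-L_a/d|\le2d^{-2}E|L_aL_p|\le4A/d$. In particular $|Ef|\le4A/d$. The first
claim follows from $\TV(Q,\Sam_p)=E|f-Ef|/\{2(1+Ef)\}$ and
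Lemma~\ref{lem:stein}.

The left-hand side of the second claim equals $E[(\eta_i-p_i)f]/(1+Ef)$. Suppose
that $p_i\le1/2$. An exchange modifies $D$ by at most 1, so
\[
f(S^{ji})-f(S)=\frac{a_i-a_j}{D}+O\Bigl(\frac{A+|L_a|}{d^2}\Bigr).
\]
Consequently, when $i\notin S$,
\[
\frac1D\sum_j\alpha_j\{f(S^{ji})-f(S)\}=\frac{a_i}{d}
+O\Bigl(\frac{A|L_p|+|\sum_j\alpha_ja_j|+A+|L_a|}{d^2}\Bigr).
\]
By Lemma~\ref{lem:stein}, the ratio in the remainder has expectation
$O(Ad^{-3/2})$. Since $E\beta_i=w_i$ and $0\le\beta_i\le2w_i$, the first
expression in \eqref{eq:exchange} gives the claim. If $p_i>1/2$, use the second
expression and $0\le\alpha_i\le2w_i$ in the same way.
\end{proof}

\subsection{The Pareto probability function}

The distribution function of the key of unit $i$ is
\[
F(p_i,t)\equiv\frac{p_ie^t}{1-p_i+p_ie^t}=p_i+w_ig_i(t),
\qquad g_i(t)\equiv\frac{e^t-1}{1-p_i+p_ie^t}.
\]
Direct differentiation shows that, at $(p_i,t)$,
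\begin{equation}
\label{eq:deriv}
\partial_pF=g_i'(t)\in[e^{-|t|},e^{|t|}],\qquad
\partial_tF=F(1-F)=w_ig_i'(t).
\end{equation}
Moreover $g_i''=(1-2F)g_i'$ and $g_i'''=\{1-6F(1-F)\}g_i'$, so that
\begin{equation}
\label{eq:taylor}
|g_i(t)|\le|t|e^{|t|},\qquad|g_i(t)-t|\le t^2e^{|t|},\qquad
g_i(t)=t+(\tfrac12-p_i)t^2+O(|t|^3e^{|t|}).
\end{equation}
Let $K(t)=K_p(t)\equiv\sum_i\log(1-p_i+p_ie^t)-nt$. Then $K(0)=K'(0)=0$,
$K'=\sum_iw_ig_i$ and $de^{-|t|}\le K''(t)\le de^{|t|}$. Integrating twice gives
\begin{equation}
\label{eq:K}
K(t)\ge\frac d3\min(t^2,|t|)\quad(t\in\xR),\qquad K(t)\le dt^2\quad(|t|\le1).
\end{equation}
Assume that $d\ge d_0$, and let $\tau$ have density proportional to $e^{-K}$.
By \eqref{eq:K},
\begin{equation}
\label{eq:moments}
E[|\tau|^ke^{3|\tau|}]\lesssim d^{-k/2}\qquad(0\le k\le5).
\end{equation}
Define $\varepsilon_i=\varepsilon_i(p)\equiv p_i-EF(p_i,\tau)=-w_iEg_i(\tau)$
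and $\varepsilon_p(s)\equiv\sum_{i\in s}\varepsilon_i(p)$.

\begin{lemma}
\label{lem:pareto}
If $d\ge d_0$, then
\begin{gather}
\label{eq:pf}
\Par_p(s)\propto\Sam_p(s)\Bigl\{1+\frac{\varepsilon_p(s)}{D_p(s)}\Bigr\},\\
\label{eq:eps}
\varepsilon_i=\frac{w_i(p_i-\av p)}{d}+O\Bigl(\frac{w_i\rho}{d^2}\Bigr),\qquad
|\varepsilon_i|\le\frac{2w_i}{d},\qquad
\Bigl|\frac{\varepsilon_p(s)}{D_p(s)}\Bigr|\le\frac2d .
\end{gather}
If also $d(q)\ge d_0$, then
\begin{equation}
\label{eq:lip}
\sum_i|\varepsilon_i(p)-\varepsilon_i(q)|
\lesssim\frac{\|p-q\|_1}{\sqrt{\min(d(p),d(q))}} .
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{eq:pf} is that of~\cite{BTL}. Decompose according to the selected
unit $k$ with the largest key, and to the value $t$ of that key, which is finite
since $d>0$. By \eqref{eq:deriv},
\begin{align*}
\Par_p(s)&=\sum_{k\in s}\int\{1-F(p_k,t)\}
\prod_{i\in s}F(p_i,t)\prod_{i\notin s}\{1-F(p_i,t)\}\,\mathrm dt\\
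&=\Poi_p(s)\int\sum_{k\in s}\{1-F(p_k,t)\}e^{-K(t)}\,\mathrm dt ,
\end{align*}
which is proportional to $\Poi_p(s)\{D_p(s)+\varepsilon_p(s)\}$.

Integration by parts gives $EK'(\tau)=0$, $E[\tau^2K'(\tau)]=2E\tau$ and
$E[\tau K'(\tau)]=1$. Insert
$K'(t)=d\{t+(\frac12-\av p)t^2+O(|t|^3e^{|t|})\}$ in these three identities, in
this order. By \eqref{eq:moments} we obtain
\[
E\tau=O(d^{-1}),\qquad E\tau^3=O(d^{-2}),\qquad E\tau^2=d^{-1}+O(d^{-2}).
\]
By \eqref{eq:taylor}, $g_ig_j=t^2+(1-p_i-p_j)t^3+O(t^4e^{3|t|})$, hence
$E[g_i(\tau)g_j(\tau)]=d^{-1}+O(d^{-2})$. Now
$\sum_jw_jEg_j(\tau)=EK'(\tau)=0$ and $g_j-g_i=(p_i-p_j)g_ig_j$. Therefore
\[
\varepsilon_i=\frac{w_i}{d}\sum_jw_j(p_i-p_j)E[g_i(\tau)g_j(\tau)] .
\]
This proves the first two parts of \eqref{eq:eps}. The third follows from
$w_i\le1-p_i$.

Finally, let $\Delta\equiv q-p$ and $\delta\equiv\|\Delta\|_1$. Denote by a dot
the derivative along the segment from $p$ to $q$. By concavity,
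$d\ge\min(d(p),d(q))$ on this segment, and \eqref{eq:K} allows us to
differentiate under the integral sign. Since $\sum_j\Delta_j=0$, we have
$\dot K(t)=\sum_j\Delta_j\{g_j(t)-t\}$, so $|\dot K(t)|\le\delta t^2e^{|t|}$.
Moreover,
\[
\dot\varepsilon_i=\Delta_iE[1-g_i'(\tau)]+w_i\Cov(g_i(\tau),\dot K(\tau)).
\]
By \eqref{eq:deriv}, \eqref{eq:taylor} and \eqref{eq:moments},
$\sum_i|\dot\varepsilon_i|\lesssim\delta d^{-1/2}
+d\cdot d^{-1/2}\cdot\delta d^{-1}$. This proves \eqref{eq:lip}.
\end{proof}

\subsection{Concluding}

Let $\theta\equiv d^{-1}\sum_i\varepsilon_ip_i$. By \eqref{eq:eps},
$\theta=\sd(p)^2/d+O(\rho^2/d^2)$. Since $d=D+L_p$,
\[
\varepsilon_p(S)=\theta d+L_\varepsilon=\theta D+L_{\varepsilon+\theta p}.
\]
By \eqref{eq:pf}, the density of $\Par_p$ with respect to $\Sam_p$ is thus
proportional to $1+L_a/D$, where
\[
a_i\equiv\frac{\varepsilon_i-\av\varepsilon+\theta(p_i-\av p)}{1+\theta}
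=\frac{c_i-\av c}{d}+O\Bigl(\frac{\rho^2}{d^2}\Bigr).
\]
Lemma~\ref{lem:tilt} with $A=C\rho^2/d$ gives \eqref{eq:incl} and
\eqref{eq:tvsam}.

The density of $\Rej_p$ with respect to $\Sam_p$ is proportional to
$d/D=1+L_p/D$. Lemma~\ref{lem:tilt} with $a=p-\av p$ and $A=\rho$ gives
$\TV(\Rej_p,\Sam_p)=\sd(p)/\sqrt{2\pi d}+O(\rho/d)$. Together with
\eqref{eq:tvsam} and the triangle inequality, this yields \eqref{eq:tvrej}.
\qed

\section{Proof of Theorem~\ref{thm:coord}}

Throughout this section, $\Delta\equiv q-p$, $\delta\equiv\|\Delta\|_1>0$,
$\kappa\equiv\kappa(\delta)$ and $d\equiv d(p)$. For all samples $s,s'$,
\begin{equation}
\label{eq:basic}
|d(q)-d|\le\delta,\qquad|s\sym s'|\le2D_p(s)+\delta+2D_q(s').
\end{equation}

\subsection{Coordination of Pareto samples}

We use Platonov's local limit theorem~\cite{Platonov} (see also~\cite{Pitman}):
if $Z$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance
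$\sigma^2>0$, then $|P(Z=k)-\sigma^{-1}\phi((k-\mu)/\sigma)|\le C\sigma^{-2}$
for all integers $k$. We need a non-uniform version.

\begin{lemma}
\label{lem:llt}
If $\sigma\ge1$ and $z\equiv|k-\mu|/\sigma$, then
$P(Z=k)\le\sigma^{-1}\phi(z)+C\sigma^{-2}e^{-z}$.
\end{lemma}

\begin{proof}
By symmetry, assume that $k\ge\mu$. Let $\tilde P$ have density proportional to
$e^{Z/\sigma}$. Under $\tilde P$, $Z$ is still a sum of independent Bernoulli
variables. By \eqref{eq:deriv}, tilting by $e^{tZ}$ multiplies the variance by a
factor in $[e^{-|t|},e^{|t|}]$. Hence, under $\tilde P$, $Z$ has standard
deviation $\sigma e^{O(1/\sigma)}$ and mean $\mu+\sigma+O(1)$. Also,
$\log Ee^{(Z-\mu)/\sigma}=1/2+O(1/\sigma)$. The derivatives of the Gaussian
density with respect to its mean and standard deviation are $O(\sigma^{-2})$ in
this range. Platonov's theorem thus gives
$\tilde P(Z=k)=\sigma^{-1}\phi(z-1)+O(\sigma^{-2})$. It remains to use
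$P(Z=k)=e^{1/2-z+O(1/\sigma)}\tilde P(Z=k)$ and
$e^{1/2-z}\phi(z-1)=\phi(z)\lesssim e^{-z}$.
\end{proof}

\begin{proposition}
\label{prop:pareto}
If $d\ge d_0$ and $\delta\le d/100$, then
$E|S_p^\circ\sym S_q^\circ|\le\delta+\kappa+C\delta/\sqrt d$.
\end{proposition}

\begin{proof}
\emph{Step 1: leaving one unit out.}
Let $M(t)$ be the number of keys not exceeding $t$ under $p$. Then
$Ee^{-t(M(t)-n)}=e^{-K_p(t)}$. By Markov's inequality, for $l\ge0$,
\begin{equation}
\label{eq:chernoff}
P(M(t)\le n+l)\le e^{l|t|-K_p(t)}\ \ (t>0),\qquad
P(M(t)\ge n-l)\le e^{l|t|-K_p(t)}\ \ (t<0).
\end{equation}
The same holds under $q$. By \eqref{eq:K} and \eqref{eq:basic}, both $K_p(t)$
and $K_q(t)$ are at least $(d/4)\min(t^2,|t|)$.

Fix $i$. Let $T$ and $T'$ be the $n$th smallest keys among the units $j\ne i$,
under $p$ and under $q$. By \eqref{eq:chernoff} with $l=0$, they are almost
surely finite and $Ee^{|T'|}\le1+C/\sqrt d$. Almost surely, $i\in S_p^\circ$ if
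and only if $U_i\le F(p_i,T)$, and likewise under $q$. Since $U_i$ is
independent of $(T,T')$, \eqref{eq:deriv} gives
\begin{align}
\notag
P(i\in S_p^\circ\sym S_q^\circ)
&\le E|F(q_i,T')-F(p_i,T')|+E|F(p_i,T')-F(p_i,T)|\\
\label{eq:loo}
&\le|\Delta_i|\Bigl(1+\frac{C}{\sqrt d}\Bigr)
+w_i\int e^{|t|}G_i(t)\,\mathrm dt .
\end{align}
Here $G_i(t)\equiv P(\1\{T\le t\}\ne\1\{T'\le t\})
=P(\1\{Z\ge n\}\ne\1\{Z'\ge n\})$, with
\[
Z\equiv\sum_{j\ne i}\1\{U_j\le F(p_j,t)\},\qquad
Z'\equiv\sum_{j\ne i}\1\{U_j\le F(q_j,t)\}.
\]
For $j\ne i$, let $J_j$ indicate that the $j$th terms of these two sums differ.
The $J_j$ are independent, $EJ_j\le e^{|t|}|\Delta_j|$, and
$R\equiv Z'-Z=\sum_{j\ne i}\mathrm{sign}(\Delta_j)J_j$.

\emph{Step 2: the range $|t|>1$.}
Let $t>1$. On the event defining $G_i(t)$, some $J_j$ equals 1, and one of the
two sums, deprived of its $j$th term, is less than $n$. The latter event is
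independent of $J_j$. It implies that the corresponding count over all units is
at most $n+1$. For $t<-1$, one of the two reduced sums is instead at least
$n-1$. In both cases, a union bound and \eqref{eq:chernoff} with $l=1$ give
$G_i(t)\le2\delta e^{2|t|-d|t|/4}$. Therefore
\begin{equation}
\label{eq:far}
\sum_iw_i\int_{|t|>1}e^{|t|}G_i(t)\,\mathrm dt\lesssim\delta/\sqrt d .
\end{equation}

\emph{Step 3: the net flow $R$.}
From now on $|t|\le1$, and we set $x\equiv\sqrt d\,|t|$. By \eqref{eq:deriv} and
$\sum_j\Delta_j=0$,
\begin{equation}
\label{eq:ER}
|ER|\le|\Delta_i|+(e^{|t|}-1)\delta\le|\Delta_i|+2\delta|t| .
\end{equation}
A Bernoulli variable is smaller in the convex order than the Poisson variable
with the same mean. This order is preserved by independent sums, and adding an
independent centered variable increases a variable in this order. For each sign
of $\Delta_j$, the means $EJ_j$ sum to at most $e^{|t|}\delta/2$. Hence
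$E|R-ER|\le\kappa(e^{|t|}\delta)\le\kappa+2\delta|t|$, and
\begin{equation}
\label{eq:absR}
E|R|\le\kappa+|\Delta_i|+4x\delta/\sqrt d .
\end{equation}

Given $J\equiv(J_j)_{j\ne i}$, the variable $Z$ is a sum of independent
Bernoulli variables. Let $\mu$ and $\sigma^2$ be its conditional mean and
variance. Each of $R$, $\mu$ and $\sigma^2$ is an affine function of $J$ in
which the coefficients of the $J_j$ lie in $[-1,1]$. Set
\[
Y\equiv|R-ER|+|\mu-E\mu|+|\sigma^2-E\sigma^2|,\qquad
\Xi\equiv\frac{1+Y}{\sqrt d}+\frac\delta d .
\]
Since $\sum_jEJ_j\le3\delta$, we have $EY^2\lesssim\delta$ and
$EY\lesssim\min(\delta,\sqrt\delta)\lesssim\kappa$. By \eqref{eq:kappa},
$|\Delta_i|\lesssim\kappa$ and $\delta/\sqrt d\lesssim\kappa$, so
\eqref{eq:ER} gives $|R|\le Y+C(1+x)\kappa$. Using $\kappa\le\delta$ and
$\kappa^2\le\delta\le d$, we deduce that
\begin{equation}
\label{eq:RXi}
E[|R|\,\Xi]\lesssim(1+x)\delta/\sqrt d .
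\end{equation}

\emph{Step 4: a conditional local limit.}
Given $J$, the event defining $G_i(t)$ says that $Z$ belongs to a set of $|R|$
integers $k$, all of which satisfy $|k-n|\le|R|$. We have
$E\mu=n+K_p'(t)-F(p_i,t)$. Also $E\sigma^2=\Var Z-\Var\mu$, with
$|\Var Z-K_p''(t)|\le1$ and $\Var\mu\le3\delta$. So, for each such $k$,
\[
|\mu-k-K_p'(t)|\le Y+2+2\delta|t|,\qquad
|\sigma^2-K_p''(t)|\le Y+1+3\delta .
\]
On $[-1,1]$, the bounds $de^{-|t|}\le K_p''(t)\le de^{|t|}$ imply
\[
|K_p'(t)|\ge\frac{d|t|}{2},\qquad|K_p'(t)|=d|t|+O(x^2),\qquad
K_p''(t)=d+O(x\sqrt d).
\]
Let $\mathcal G\equiv\{Y\le(1+x)\sqrt d/100\}$. By Chebyshev's inequality,
$P(\mathcal G^c)\lesssim\delta/\{d(1+x)^2\}$. On $\mathcal G$, since
$\delta\le d/100$ and $d\ge100$, we have $d/4\le\sigma^2\le3d$ and
$|\mu-k|\ge(x/4-1)\sqrt d$. With $z\equiv|\mu-k|/\sigma$, it follows that, on
$\mathcal G$,
\[
z\ge\frac x8-1,\qquad\Bigl|\frac{\sqrt d}{\sigma}-1\Bigr|\lesssim(1+x)\Xi,
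\qquad|z-x|\lesssim(1+x)^2\Xi .
\]
Between $z$ and $x$, both $\phi$ and $|\phi'|$ are $O(e^{-x/8})$.
Lemma~\ref{lem:llt} and the mean value theorem thus give, on $\mathcal G$,
\[
P(Z=k\mid J)\le\frac{1}{\sqrt d}\bigl\{\phi(x)+C(1+x)^2e^{-x/8}\,\Xi\bigr\}.
\]
Sum over the $|R|$ values of $k$, take expectations and add $P(\mathcal G^c)$.
By \eqref{eq:absR} and \eqref{eq:RXi},
\[
G_i(t)\le(\kappa+|\Delta_i|)\frac{\phi(x)}{\sqrt d}+\frac{C\delta}{d(1+x)^2}.
\]

\emph{Step 5: concluding.}
Since $\sqrt d\int_{-1}^1e^{|t|}\phi(t\sqrt d)\,\mathrm dt\le1+C/\sqrt d$,
\[
\sum_iw_i\int_{-1}^1e^{|t|}G_i(t)\,\mathrm dt
\le\Bigl(\kappa+\frac\delta d\Bigr)\Bigl(1+\frac{C}{\sqrt d}\Bigr)
+\frac{C\delta}{\sqrt d}=\kappa+O\Bigl(\frac{\delta}{\sqrt d}\Bigr).
\]
Sum \eqref{eq:loo} over $i$, and use this bound and \eqref{eq:far}.
\end{proof}

Let $B_p\equiv\{i:U_i\le p_i\}$ be the Poisson sample. It consists of the units
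with nonpositive keys, so $B_p$ and $S_p^\circ$ are nested. Hence, for all $p$
and $q$,
\begin{equation}
\label{eq:poisson}
E|B_p\sym B_q|=\delta,\qquad
E|S_p^\circ\sym B_p|=E\bigl||B_p|-n\bigr|\le\sqrt{d(p)} .
\end{equation}
We can now prove the last statement of Theorem~\ref{thm:coord}. If
$\delta\le d/100$, it follows from Proposition~\ref{prop:pareto}, because
$\delta\lesssim\kappa\sqrt{1+\delta}$. If $\delta>d/100\ge1$, then
\eqref{eq:poisson} gives
$E|S_p^\circ\sym S_q^\circ|-\delta\lesssim\sqrt\delta\lesssim\kappa$, and the
square root in \eqref{eq:coord} is bounded away from zero.

\subsection{Making the samples exact}

For $d(p)\ge d_0$, define
\begin{equation}
\label{eq:filter}
\gamma_p(s)\equiv\frac{1-2/d(p)}{1+\varepsilon_p(s)/D_p(s)} .
\end{equation}
By \eqref{eq:eps}, $1-4/d(p)\le\gamma_p\le1$. We proceed in independent rounds.
Each round has its own vector $(U_1,\ldots,U_N)$ and a further uniform variable
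$U_0$, all shared by every $p$. The Pareto sample $S_p^\circ$ of a round is
accepted if $U_0\le\gamma_p(S_p^\circ)$. Let $S_p^{\mathrm f}$ be the first
accepted sample. By \eqref{eq:pf}, its law is $\Sam_p$.

By \eqref{eq:pf} and \eqref{eq:eps}, $\Par_p\le2\Sam_p$, so
$ED_p(S_p^\circ)\le2d(p)$. Let $B_p$ be the Poisson sample of the first round.
After a rejection, $S_p^{\mathrm f}$ is a Sampford sample independent of the
first round. So \eqref{eq:basic} and \eqref{eq:poisson} give
\begin{equation}
\label{eq:crude}
E|S_p^{\mathrm f}\sym B_p|\le\sqrt{d(p)}+\frac{4}{d(p)}\cdot6\,d(p)
=\sqrt{d(p)}+24 .
\end{equation}

\begin{lemma}
\label{lem:filter}
If $d,d(q)\ge d_0$ and $\delta\le d/100$, then
$E|S_p^{\mathrm f}\sym S_q^{\mathrm f}|\le\delta+\kappa+C\delta/\sqrt d$.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be the Pareto samples of the first round, and let
$D^*\equiv\max(D_p(S),D_q(S'))\ge d/2$. Both samples are rejected with
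probability at most $4/d$, and the construction then starts afresh. Given
$(S,S')$, exactly one is accepted with probability
$|\gamma_p(S)-\gamma_q(S')|$. The other is then replaced by an independent
Sampford sample, and by \eqref{eq:basic} the expected size of the symmetric
difference is $O(D^*)$. Hence
\begin{equation}
\label{eq:renewal}
\Bigl(1-\frac4d\Bigr)E|S_p^{\mathrm f}\sym S_q^{\mathrm f}|
\le E|S\sym S'|+CE\bigl[D^*|\gamma_p(S)-\gamma_q(S')|\bigr].
\end{equation}
We use the identity $v(u/v-u'/v')=(u-u')+(u'/v')(v'-v)$, with $v$ the larger of
the two denominators. By \eqref{eq:eps} and \eqref{eq:lip},
\[
D^*\Bigl|\frac{\varepsilon_p(S)}{D_p(S)}-\frac{\varepsilon_q(S')}{D_q(S')}\Bigr|
\lesssim|\varepsilon_p(S)-\varepsilon_q(S')|+\frac{|D_p(S)-D_q(S')|}{d}
\lesssim\frac{\delta}{\sqrt d}+\frac{|S\sym S'|}{d}.
\]
The numerators in \eqref{eq:filter} differ by $O(\delta/d^2)$, and
$ED^*\lesssim d$. Also $E|S\sym S'|\lesssim\delta$ by
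Proposition~\ref{prop:pareto}. The last term of \eqref{eq:renewal} is therefore
$O(\delta/\sqrt d)$, and Proposition~\ref{prop:pareto} completes the proof.
\end{proof}

\subsection{Small values of $d$}

We use the coupling of~\cite{KT}, in its exponential form. Attach independent
standard exponential variables $\xi_s$ to the samples, and let
$S_p^{\mathrm e}$ minimize $\xi_s/\Sam_p(s)$. Its law is $\Sam_p$.

\begin{lemma}
\label{lem:small}
If $\delta\le1$, then
$E|S_p^{\mathrm e}\sym S_q^{\mathrm e}|\lesssim(1+d)^2\delta$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\label{eq:wtv}
\sum_s|\Sam_p(s)-\Sam_q(s)|\{1+D_p(s)+D_q(s)\}\lesssim(1+d)\delta .
\end{equation}
In this paragraph and the next, $p_i$, $w_i$, $d$, $D$ and $E$ refer to an
interior point of the segment from $p$ to $q$. There, $w_i>0$ whenever
$\Delta_i\ne0$. The derivative of $\log\Sam(S)$ along the segment is
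$\ell_1-(\ell_2-E\ell_2)$, where
\[
\ell_1\equiv\sum_{i:\Delta_i\ne0}\Delta_i\frac{\eta_i-p_i}{w_i},\qquad
\ell_2\equiv\frac1D\sum_{i\in S}\Delta_i .
\]

By \eqref{eq:exchange} with $f=D$, we have $|\Cov(\eta_i,D)|\le w_i$. The two
conditional means of $D$ given $\eta_i$ thus differ by at most 1, so both are at
most $d+1$. Hence $E[(1+D)|\eta_i-p_i|]\le2w_i(2+d)$ and
$E[(1+D)|\ell_1|]\le2(2+d)\delta$. Next, $|\ell_2|\le\delta/d$ by
\eqref{eq:Dlow}. If $\tilde S$ is an independent copy of $S$, then
$P(S\ne\tilde S)\le E|S\sym\tilde S|/2=d$. Therefore
\[
E[(1+D)|\ell_2-E\ell_2|]\le\frac{2\delta}{d}\{P(S\ne\tilde S)+ED\}\le4\delta .
\]

Along the segment, $d$ and $D(s)$ vary by at most 1. The Sampford design is
continuous at the endpoints; at an endpoint in $\{0,1\}^N$ this follows from the
exactness of its inclusion probabilities. Integrating gives \eqref{eq:wtv}.

Now write $Q=\Sam_p$, $Q'=\Sam_q$ and $\nu=\TV(Q,Q')$. If $Q(s)Q'(s)>0$,
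conditioning on $\xi_s$ gives
\[
P(S_p^{\mathrm e}=S_q^{\mathrm e}=s)
=\Bigl\{\sum_{s'}\max\Bigl(\frac{Q(s')}{Q(s)},\frac{Q'(s')}{Q'(s)}\Bigr)\Bigr\}^{-1}
\ge\frac{\min(Q(s),Q'(s))}{1+\nu}.
\]
So $P(S_p^{\mathrm e}=s\ne S_q^{\mathrm e})\le|Q(s)-Q'(s)|+\nu Q(s)$ for all
$s$, and symmetrically. By \eqref{eq:basic},
\[
E|S_p^{\mathrm e}\sym S_q^{\mathrm e}|\le\delta
+2\sum_s|Q(s)-Q'(s)|\{D_p(s)+D_q(s)\}+2\nu\{d(p)+d(q)\}.
\]
The lemma follows from \eqref{eq:wtv}.
\end{proof}

\subsection{Concluding}

Let $\Theta$ be uniform on $[d_0,2d_0]$ and independent of everything else. Set
$S_p\equiv S_p^{\mathrm f}$ if $d(p)\ge\Theta$, and $S_p\equiv S_p^{\mathrm e}$
otherwise. Then $S_p$ has law $\Sam_p$. There are three cases.

\emph{Case 1: $d\ge3d_0$ and $\delta\le d/100$.} Both samples are filtered
Pareto samples. Lemma~\ref{lem:filter} and
$\delta\lesssim\kappa\sqrt{1+\delta}$ give \eqref{eq:coord}.

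Outside Case 1 we have $d\lesssim1+\delta$, so it suffices to prove that
$E|S_p\sym S_q|\le\delta+C\kappa$.

\emph{Case 2: $d<3d_0$ and $\delta\le1$.} Condition on $\Theta$. If $p$ and $q$
use the same construction, the expectation is $O(\delta)$ by
Lemma~\ref{lem:filter} or Lemma~\ref{lem:small}. They use different
constructions with probability at most $\delta/d_0$, and the expectation is then
$O(1)$ by \eqref{eq:basic}. So $E|S_p\sym S_q|\lesssim\delta\lesssim\kappa$.

\emph{Case 3: all other pairs.} Here $\delta>1$ and $d(p)+d(q)\lesssim\delta$.
If $d(p)\le2d_0$, then
\[
E|S_p^{\mathrm e}\sym B_p|\le E\|\1_{S_p^{\mathrm e}}-p\|_1+E\|\1_{B_p}-p\|_1
=4d(p)\lesssim1 .
\]
Together with \eqref{eq:crude}, this shows that
$E|S_p\sym B_p|\le\sqrt{d(p)}+C$ for every $p$. By \eqref{eq:poisson},
$E|S_p\sym S_q|-\delta\lesssim\sqrt\delta\lesssim\kappa$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

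\emph{Step 1: the finite-sample bound.}
Draw disjoint blocks $A_1,\ldots,A_{r+1}$ of size $b$ uniformly at random,
independently of the scheme. Let $p^j$ equal $n/(rb)$ on $\bigcup_{k\ne j}A_k$
and 0 elsewhere. Then $\|p^1-p^2\|_1=2n/r=\delta$. Set
$n_{kj}\equiv|S_{p^j}\cap A_k|$, so that $n_{jj}=0$ and $\sum_kn_{kj}=n$.

The law of the array $(n_{kj})$ is invariant under relabeling of the blocks.
Given $p^j$ and $S_{p^j}$, the blocks $A_k$, $k\ne j$, form a uniform partition
of the support of $p^j$. Hence $En_{kj}=n/r$ for $k\ne j$, and
$(n_{13},n_{23})$ has the law of $(H_1,H_2)$.

Let $X\equiv\sum_{k\ge3}|n_{k1}-n_{k2}|$. Counting block by block,
$|S_{p^1}\sym S_{p^2}|\ge n_{12}+n_{21}+X$, so
\[
E|S_{p^1}\sym S_{p^2}|\ge\delta+EX .
\]
Because the two samples have the same size, $|n_{12}-n_{21}|\le X$. By
invariance, $E|n_{kj}-n_{kl}|=EX/(r-1)$ for distinct $j,k,l$. Take expectations
in
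\[
|n_{13}-n_{23}|\le|n_{13}-n_{12}|+|n_{12}-n_{21}|+|n_{21}-n_{23}| .
\]
This yields $E|H_1-H_2|\le\{1+2/(r-1)\}EX$. Thus \eqref{eq:lower} holds on
average over the blocks, and hence for some choice of them.

\emph{Step 2: the limit.}
With $b=\lfloor N/(r+1)\rfloor$ we have $rb\ge N/3$, so $n/(rb)\to0$. We must
show that $E|H_1-H_2|\ge(1-o(1))\kappa(\delta)$. By passing to subsequences, we
may assume that $\delta$ converges in $[0,\infty]$.

If $\delta\to0$, then
$E|H_1-H_2|\ge E[H_1+H_2-2H_1H_2]\ge\delta-\delta^2/2$, while
$\kappa(\delta)\le\delta$.

If $\delta\to\delta_0\in(0,\infty)$, then $b\to\infty$. Write $(x)_k$ for the
falling factorial. We have
\[
E[(H_1)_k(H_2)_l]=\frac{(b)_k(b)_l(n)_{k+l}}{(rb)_{k+l}}
\longrightarrow(\delta_0/2)^{k+l}.
\]
So $(H_1,H_2)$ converges in law to a pair of independent Poisson variables with
mean $\delta_0/2$, and Fatou's lemma applies.

If $\delta\to\infty$, note that simple random sampling is Sampford sampling with
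equal probabilities. Apply Lemma~\ref{lem:stein} with $a$ equal to $1$ on the
first set, $-1$ on the second and $0$ elsewhere. It gives
\[
E|H_1-H_2|=\sqrt{\frac{2\delta}{\pi}\Bigl(1-\frac{n}{rb}\Bigr)}+O(1)
\sim\kappa(\delta).
\]
This completes the proof. \qed

\end{document}
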